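\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\proj}{\mathsf{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ws}{w^\star}

\title{On the exact feedback cost of learning a linear model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent can become unstable when each synapse receives its gradient only occasionally. How much feedback would the best possible learning rule need? We answer this question exactly for quadratic objectives with weight decay $\gamma>0$ and input variances at most $s$, when noiseless gradients reach each synapse at independent Poisson times of rate $\rho$. Some rule reduces the relative root-mean-square error like $e^{-\alpha t}$, uniformly over tasks and network sizes, if and only if $\rho\ge\alpha(1+\sqrt{1+s/\gamma})$. Necessity holds even for nonlinear, centralized rules with unlimited memory. Sufficiency requires only two variables per synapse, and extends to smooth convex objectives with $s$ replaced by $2s$. We also find the optimal learning curve for general arrival statistics, independent across synapses, in large Gaussian regression problems with random labels and an arbitrarily small fixed error in the feedback. On this task, regular arrivals are better than Poisson arrivals, while heavy-tailed silences rule out exponential convergence at every mean arrival rate.
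\end{abstract}

\section{Introduction}

A synapse cannot expect to be told its gradient continuously. \citet{vastola2026} recently modeled this difficulty by letting gradients reach each synapse at the times of an independent Poisson process, and found that the variance of the weights diverges below a critical arrival rate, even though their mean converges. Three remedies were examined in that work: regularization, pooling across neighbors, and averaging over time. Each lowers the critical rate, and each is paid for in bias or in speed.

These findings suggest a general constraint on biological learning, but each concerns one particular rule. Real synapses have rich internal dynamics \citep{benna2016}, and a better mechanism might escape the tradeoff. Is there an amount of feedback that \emph{every} mechanism needs? If so, can a single synapse, using only the signals it receives, make do with that amount?

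For the linear model, we show that both answers are yes, and that the two amounts coincide exactly. In the worst case over quadratic tasks and network sizes, learning at a prescribed speed has a critical arrival rate with a simple closed form. Below it, no amount of memory, computation, or communication between synapses suffices. At it, a synapse with one auxiliary variable succeeds. In the language of optimization, this identifies the minimax convergence exponent of randomized coordinate descent on quadratics at every condition number. To our knowledge, that exponent was previously known only up to a constant factor, and only within restricted families of methods \citep{lee2013}.

The main obstacle is the lower bound. A network of $N$ synapses receives on the order of $N$ exact real numbers per unit time, and may change all of its weights after each one. We show that on a random regression task this freedom is of no use: information about the solution still has to be relayed from one arrival to the next. Because the argument does not rely on Poisson statistics, it also tells us how the timing of feedback affects the best achievable learning curve on that task.

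Sec.~\ref{sec:limit} states the critical rate, and Sec.~\ref{sec:synapse} gives the synapse that attains it. Sec.~\ref{sec:curve} treats general arrival statistics, and Sec.~\ref{sec:structure} draws consequences for bursty and shared feedback. Complete proofs are in the appendices.

\section{Sparse arrivals limit the speed of every learning rule}
\label{sec:limit}

Consider weights $w\in\R^N$ and a regularized objective
\begin{equation}
\tilde J(w):=J(w)+\frac\gamma2\|w\|^2,\qquad \gamma>0,
\end{equation}
with $J$ convex. Let $\ws$ be the minimizer of $\tilde J$. The linear model is the class $\mathcal Q_N(s)$ of objectives
\begin{equation}
J(w)=\tfrac12(w-w^0)^TS(w-w^0),\qquad S\succeq0,\qquad S_{ii}\le s\ \text{ for all } i,
\end{equation}
where $s>0$. Here $w^0$ is the teacher and $S$ is the input covariance. We assume nothing about input correlations.

\paragraph{What counts as a learning rule.} When synapse $i$ has an arrival, the learner is told the single number $\partial_iJ(w)$, evaluated at the current weights. Arrival times are independent of the task. A \emph{rule} is any measurable, possibly randomized way of choosing the weights, and an estimate $\hat w(t)$ of $\ws$, from the arrival times and the numbers received so far. It knows $N$, $s$, $\gamma$ and the arrival statistics, but not $J$. Our lower bounds hold even if the rule sees all arrival times in advance. They also hold when independent observation noise is added, since a rule could add such noise itself. The rules we construct are causal, and their guarantees assume no observation noise.

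Let the synapses have independent Poisson arrivals of rate $\rho$. The best error that can be guaranteed at time $t$ regardless of network size is
\begin{equation}
R(t):=\sup_N\ \inf_{\text{rules}}\ \sup_{J\in\mathcal Q_N(s),\ \ws\ne0}\ \frac{\E\|\hat w(t)-\ws\|^2}{\|\ws\|^2}.
\end{equation}
We call a speed $\alpha>0$ \emph{attainable} if $R(t)=O(e^{-2\alpha t})$.

\begin{theorem}\label{thm:main}
Let $\kappa:=1+s/\gamma$ and $\alpha_c:=\rho/(1+\sqrt\kappa)$. For every $t\ge0$,
\begin{equation}
\boxed{\ e^{-2\alpha_ct}\ \le\ R(t)\ \le\ \frac1{\cosh^2(\alpha_ct)}\ \le\ 4e^{-2\alpha_ct}\ }\ .
\end{equation}
In particular, the speed $\alpha$ is attainable if and only if
\begin{equation}\label{eq:rhoc}
\boxed{\ \rho\ \ge\ \rho_c:=\alpha\Big(1+\sqrt{1+s/\gamma}\Big)\ }\ .
\end{equation}
\end{theorem}

For example, gradient flow with unit learning rate has worst-case speed $\gamma$. Keeping up with it takes exactly $\gamma+\sqrt{\gamma(s+\gamma)}$ arrivals per synapse per unit time. For weak regularization this is about $\sqrt{\gamma s}$. It is then far below the rate $s^2/[2(s+\gamma)]$ that the basic rule of \citet{vastola2026} needs just to keep its variance finite.

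\paragraph{Useful intuition.} The following picture is heuristic, but it guides the proof. In a hard task, $\ws$ is a sum of orthogonal components whose squared norms are proportional to $r,r^2,r^3,\dots$, where $r=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The first component is visible in the gradient from the start. A part of the next component becomes visible only after the corresponding part of the previous one has been written into the weights. It must then wait for a further arrival, typically at a different synapse. The number of these relay steps completed by time $t$ is Poisson with mean $\rho t$. The unlearned fraction is therefore $e^{-(1-r)\rho t}$, which equals $e^{-2\alpha_ct}$.

\section{A synapse with two variables reaches the limit}
\label{sec:synapse}

We now allow nonlinear objectives and unequal synapses. Let $J$ be convex and twice continuously differentiable, with $\partial_i^2J\le s_i$ everywhere, and let the synapses have independent Poisson arrivals of rates $\rho_i$. Put $\chi=1$ if $J$ is quadratic and $\chi=2$ in general. For a desired speed $\alpha$, define
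\begin{equation}
\kappa_i:=1+\frac{\chi s_i}{\gamma},\qquad
\rho_c^i:=\alpha(1+\sqrt{\kappa_i}),\qquad
d_i:=\frac{\alpha}{\rho_i\gamma\sqrt{\kappa_i}},\qquad
\varphi(t):=\tanh(\alpha t).
\end{equation}
Synapse $i$ holds its weight $w_i$ and an estimate $z_i$, both zero until its first arrival. Between arrivals, $z_i$ is constant and the weight relaxes toward it:
\begin{equation}\label{eq:flow}
\frac{d}{dt}w_i=\frac{\chi\alpha}{\varphi}\,(z_i-w_i).
\end{equation}
At an arrival, the synapse forms $u_i:=\partial_iJ(w)+\gamma z_i$ and updates
\begin{equation}\label{eq:jump}
w_i\leftarrow w_i-\chi d_iu_i,\qquad
z_i\leftarrow z_i-\varphi\,(\varphi+\sqrt{\kappa_i})\,d_iu_i .
\end{equation}
Note that the regularization term in $u_i$ involves the estimate $z_i$, while the task gradient is evaluated at the weights.

\begin{theorem}\label{thm:synapse}
Under the assumptions of this section, if $\rho_i\ge\rho_c^i$ for every $i$, then for all $t\ge0$
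\begin{equation}
\boxed{\ \E\|z(t)-\ws\|^2\le\frac{\|\ws\|^2}{\cosh^2(\alpha t)}\ }\ .
\end{equation}
The time-independent rule with $\varphi\equiv1$ satisfies $\E\|z(t)-\ws\|^2\le C_Je^{-2\alpha t}$, where $C_J$ depends only on $J$ and $\gamma$.
\end{theorem}

The proof is in Appendix~\ref{app:synapse}. The condition is checked one synapse at a time, and does not involve the largest eigenvalue of the Hessian. For convex objectives the guarantee is global. Together with Theorem~\ref{thm:main}, it shows that convex nonlinearity raises the critical rate by a factor of at most $\sqrt2$.

\section{The optimal learning curve for general arrival statistics}
\label{sec:curve}

The lower bound in Theorem~\ref{thm:main} comes from a familiar task: fitting arbitrary labels to random inputs. Let $X\in\R^{P\times N}$ have independent $\mathcal N(0,1/P)$ entries, let $y\in\R^P$ be a unit vector independent of $X$, and take
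\begin{equation}
J(w)=\frac s2\|Xw-y\|^2,\qquad N\to\infty,\qquad N/P\to a^2,\qquad a>0 .
\end{equation}
Write $q:=\gamma/s$, and define $\theta\in(0,1)$ and $r$ by
\begin{equation}\label{eq:theta}
a\theta^2-(1+a^2+q)\theta+a=0,\qquad r:=\theta^2 .
\end{equation}
We give the feedback pathway a small error that is fixed in time. An arrival at synapse $i$ delivers
\begin{equation}\label{eq:signal}
\partial_iJ(w)+s\epsilon\,(Ww)_i .
\end{equation}
Here $W$ is an independent symmetric Gaussian matrix, whose entries are independent up to symmetry and have variance $1/N$ off the diagonal and $2/N$ on it. The \emph{relative error} of a rule is $\E\|\hat w(t)-\ws\|^2/\E\|\ws\|^2$, where expectations now include the task.

\paragraph{General arrivals assumption.} The arrival times at different synapses are independent copies of one point process on $(0,\infty)$. We require only that bounded intervals contain finitely many arrivals on average, and that no fixed time is an arrival with positive probability. Take a sequence of independent copies of this process. Put $T_0=0$, and let $T_k$ be the first point of the $k$-th copy after $T_{k-1}$, or $\infty$ if there is none. The \emph{relay count} is
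\begin{equation}
n(t):=\sup\{k:T_k\le t\}.
\end{equation}

\begin{theorem}\label{thm:curve}
For the task and arrivals just described, fix $t>0$ and let
\begin{equation}\label{eq:curve}
\boxed{\ \mathcal E(t):=\E\big[r^{\,n(t)}\big]=(1-r)\sum_{k\ge1}r^{k-1}\,\Prob(T_k>t)\ }\ .
\end{equation}
\begin{enumerate}
\item[(a)] For every $\epsilon>0$ and every sequence of rules, the limit inferior of the relative error as $N\to\infty$ is at least $\mathcal E(t)$.
\item[(b)] For every $\eta>0$ there is a linear rule, in which each synapse uses only its own arrivals, whose relative error has limit superior at most $\mathcal E(t)+\eta$ for all sufficiently small $\epsilon\ge0$.
\end{enumerate}
\end{theorem}

Thus $\mathcal E$ is the optimal learning curve when $N\to\infty$ and then $\epsilon\to0$. The task enters only through $r$, and the feedback only through $n(t)$. Part (b) is proved in Appendix~\ref{app:task} and part (a) in Appendix~\ref{app:lower}.

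The factor $r$ is largest when $a^2=1+\gamma/s$, where it equals $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Moreover, up to a term known to the learner, Eq.~\ref{eq:signal} is with high probability the exact gradient of a nearby convex quadratic. These two facts give the lower bound of Theorem~\ref{thm:main} for error-free feedback (Appendix~\ref{app:rest}).

\section{Timing and sharing of arrivals change the limit}
\label{sec:structure}

\citet{vastola2026} expected both temporal structure and correlations between synapses to aggravate the problems caused by sparse feedback. For optimal rules we can quantify each effect. Both corollaries below are proved in Appendix~\ref{app:rest}.

\subsection{Temporal structure}

\begin{corollary}\label{cor:lotka}
In the setting of Theorem~\ref{thm:curve}, suppose that arrivals are stationary and $T_1<\infty$ almost surely. Then $\beta_*:=\liminf_{t\to\infty}-t^{-1}\log\mathcal E(t)$ is given by
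\begin{equation}
\boxed{\ \beta_*=\sup\big\{\beta\ge0:\ r\,\E e^{\beta T_1}<1\big\}\ }\ .
\end{equation}
For a stationary renewal process of rate $\rho$, whose intervals have an exponential moment and coefficient of variation $\mathrm{CV}$,
\begin{equation}
\beta_*\sim\frac{2\rho\,(1-r)}{1+\mathrm{CV}^2}\qquad\text{as } r\to1 .
\end{equation}
\end{corollary}

The first formula has the form of the Euler--Lotka equation of demography. It says that the relevant quantity is the wait $T_1$ from an arbitrary moment to the next arrival. Temporal structure can therefore work in either direction. When $r$ is near one, regular arrivals ($\mathrm{CV}<1$) beat Poisson arrivals of the same rate, and bursty arrivals ($\mathrm{CV}>1$) lose to them. If $T_1$ has no exponential moment, then $\beta_*=0$, however large the mean rate is.

\subsection{Shared arrivals}

\begin{corollary}\label{cor:groups}
Suppose that synapses are divided into groups of size $G$, that the groups have independent Poisson arrivals of rate $\rho$, and that an arrival delivers all $G$ partial derivatives of its group at the same weights. Then Theorem~\ref{thm:main} holds with $s$ replaced by $Gs$, so that
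\begin{equation}
\boxed{\ \rho_c=\alpha\Big(1+\sqrt{1+Gs/\gamma}\Big)\ }\ .
\end{equation}
\end{corollary}

In the worst case, then, a common source of feedback multiplies the required rate by about $\sqrt G$ when regularization is weak.

\section{Discussion}

For the linear model, the cost of sparse feedback separates into two parts. Instability can be avoided: at every positive arrival rate, Theorem~\ref{thm:synapse} provides a rule that converges in mean square to the regularized optimum. The loss of speed cannot be avoided, and Eq.~\ref{eq:rhoc} gives its exact worst-case size. Locality adds nothing to this cost.

\paragraph{Connection to accelerated coordinate descent.} Poisson arrivals are a continuous-time form of randomized coordinate descent, whose acceleration is due to \citet{nesterov2012} and was refined by \citet{lee2013} and \citet{allenzhu2016}. The form of our rule, with continuous mixing and Poisson jumps, and the form of its Lyapunov analysis come from \citet{even2021}. In our notation, the exponent guaranteed there for the squared error is $\rho/\sqrt\kappa$, whereas the exact value on quadratics is $2\rho/(1+\sqrt\kappa)$. Separating out the regularizer in the Lyapunov function follows work on optimal full-gradient methods \citep{vanscoy2018,taylor2023}, and hyperbolic time weights appear in \citet{kim2023}. Exact complexities for full gradients were found by \citet{nemirovsky1992} and \citet{drori2022}. For random coordinates, \citet{lee2013} proved a lower bound of the right order for methods that stay in the span of the partial gradients they have observed. Theorem~\ref{thm:main} removes that restriction and closes the gap in the exponent.

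\paragraph{Connection to query lower bounds and message passing.} Lower bounds against unrestricted algorithms are known for full matrix--vector products \citep{simchowitz2018,derezinski2026,shamir2026}. From the first of these we borrow the idea of tracking information about vectors hidden in a Gaussian matrix. Such bounds do not give ours, because a rule may use on the order of $N$ different weight vectors per unit time. \citet{celentano2020} proved that message passing is optimal within a class of first-order iterations with a bounded number of rounds. \citet{rossetti2024} analyzed message passing with partial updates in a spiked matrix model and observed the advantage of regular schedules. The rule in Theorem~\ref{thm:curve}(b) is similar in spirit to theirs.

\paragraph{A possible biological reading.} For quadratics and $\varphi\equiv1$, our rule can be written as
\[
w_i=\frac{z_i+\sqrt{\kappa_i}\,\bar z_i}{1+\sqrt{\kappa_i}},\qquad \frac{d}{dt}\bar z_i=\alpha(z_i-\bar z_i).
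\]
The weight is a mixture of a fast component, which responds to arrivals at once, and a slow component that consolidates it. Synapses with several time scales are usually motivated by memory \citep{hinton1987,benna2016}. Efficient use of scarce feedback may be another reason to have them.

\paragraph{Limitations and future work.} Our lower bounds concern networks that are large relative to the time horizon. At fixed $N$, a centralized rule eventually identifies a quadratic completely. The optimal synapse must know $\gamma$, its arrival rate, and a bound on its input variance. We have not determined the exact critical rate for general convex objectives, and we do not treat nonconvex networks. Our proof of Theorem~\ref{thm:curve}(a) needs $\epsilon>0$. Finally, for non-Poisson arrivals we have a matching rule only on the random task, and the worst case could be harder.

\subsection*{AI use statement}

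This manuscript, including its proofs, was produced by an AI system.

\clearpage
\appendix

\section{Analysis of the two-variable synapse}
\label{app:synapse}

Here we prove Theorem~\ref{thm:synapse}. Put $\zeta:=z-\ws$ and
\[
D(w):=J(w)-J(\ws)-\nabla J(\ws)^T(w-\ws)\ge0 .
\]
Since $\nabla J(\ws)=-\gamma\ws$, the vector $u:=\nabla J(w)+\gamma z$ satisfies $\nabla D(w)=u-\gamma\zeta$. We also have
\begin{equation}\label{eq:convex}
\nabla D(w)^T(w-\ws)\ge\frac2\chi D(w).
\end{equation}
For $\chi=2$ this is convexity, and for quadratics with $\chi=1$ it is an identity.

Take $A=\sinh^2(\alpha t)$ and $B=\cosh^2(\alpha t)$ if $\varphi=\tanh(\alpha t)$, and $A=B=e^{2\alpha t}$ if $\varphi\equiv1$. In both cases $A=\varphi^2B$ and $\dot A=\dot B=2\alpha A/\varphi$. Define
\[
V:=\frac2\chi A\,D(w)+\gamma B\|\zeta\|^2 .
\]

\paragraph{Between arrivals.} By Eqs.~\ref{eq:flow} and \ref{eq:convex},
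\[
\dot V=\dot A\Big[\frac2\chi D+\nabla D^T(z-w)+\gamma\|\zeta\|^2\Big]
\le\dot A\big[\nabla D^T\zeta+\gamma\|\zeta\|^2\big]=\dot A\,u^T\zeta .
\]

\paragraph{At an arrival.} Let $c_i:=\varphi(\varphi+\sqrt{\kappa_i})d_i$. Because $\partial_i^2D\le s_i$, an arrival at $i$ changes $V$ by at most
\begin{align*}
&A\big[-2d_i(u_i-\gamma\zeta_i)u_i+\chi s_id_i^2u_i^2\big]+\gamma B\big[-2c_i\zeta_iu_i+c_i^2u_i^2\big]\\
&\qquad=-2\gamma(Bc_i-Ad_i)\,u_i\zeta_i+Ad_i\Big[d_i\big(\chi s_i+\gamma(\varphi+\sqrt{\kappa_i})^2\big)-2\Big]u_i^2 .
\end{align*}
In the first term, $2\gamma(Bc_i-Ad_i)=2\gamma Ad_i\sqrt{\kappa_i}/\varphi=\dot A/\rho_i$. In the second, $\varphi\le1$ and $\chi s_i=\gamma(\kappa_i-1)$ give
\[
d_i\big(\chi s_i+\gamma(\varphi+\sqrt{\kappa_i})^2\big)\le2\gamma d_i\sqrt{\kappa_i}(1+\sqrt{\kappa_i})=2\rho_c^i/\rho_i .
\]

\paragraph{Combining the two.} Multiply the jump bound by $\rho_i$, sum over $i$, and add the drift. The terms $u_i\zeta_i$ cancel, and Dynkin's formula gives
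\begin{equation}
\boxed{\ \E V(t)\le V(0)-2\sum_id_i(\rho_i-\rho_c^i)\int_0^tA\,\E[u_i^2]\,dt'\ }\ .
\end{equation}
To justify the formula, note that the flow moves $w$ along the segment toward $z$, and that $\nabla J$ is Lipschitz with constant at most $\sum_is_i$. The state therefore grows at most exponentially in the number of arrivals, and all of its moments are finite. The singularity of Eq.~\ref{eq:flow} at $t=0$ is harmless because $w=z=0$ until the first arrival.

If every $\rho_i\ge\rho_c^i$, we obtain $\E\|\zeta(t)\|^2\le V(0)/(\gamma B(t))$. For the hyperbolic weights $V(0)=\gamma\|\ws\|^2$, and for $\varphi\equiv1$ we take $C_J=V(0)/\gamma$. \qed

\section{Analysis of the random regression task}
\label{app:task}

In this appendix we represent the task in a way adapted to the arrival times, and prove Theorem~\ref{thm:curve}(b). Dividing all signals by $s$, an arrival delivers one coordinate of $(X^TX+\epsilon W)w-X^Ty$. The target is $\ws=(X^TX+qI)^{-1}X^Ty$, and $\|\ws\|\le1/(2\sqrt q)$.

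For random scalars, vectors or matrices, $U\approx U'$ means that every moment of the Euclidean (Frobenius) norm of $U-U'$ tends to zero as $N\to\infty$. This follows from convergence in probability whenever all moments are bounded. We use the standard facts that $\|X\|_{\rm op}\to1+a$ and $\|W\|_{\rm op}\to2$ in probability, with bounded moments.

\subsection{A tree of relay histories}

Divide $(0,t]$ into equal bins numbered $1,\dots,M$. Given $l\in\{0,\dots,M,\infty\}$, we define the \emph{next bin} of a synapse in one of two ways. Under the \emph{generous} convention, it is the first bin $m\ge l$ in which the synapse has an arrival. Under the \emph{strict} convention, it is the first such bin with $m>l$. In either case it is $\infty$ if there is no such bin. Let $p(l,m)$ be the probability that the next bin is $m$, and let $m_0=0,m_1,m_2,\dots$ be the Markov chain with these transition probabilities. Under either convention,
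\begin{equation}\label{eq:bins}
\lim_{M\to\infty}\Prob(m_k=\infty)=\Prob(T_k>t).
\end{equation}
To see this, drive the chain by the copies that define the $T_k$. Almost surely the $k$-th copy has no point at $T_{k-1}$, and hence none in some neighborhood of it. By induction on $k$, for all large $M$, $m_k$ is the bin containing $T_k$, or $\infty$ if $T_k>t$.

Fix a convention and a depth $K\ge3$. The \emph{nodes} of our tree are the paths $\nu=(m_1,\dots,m_k)$ of length $|\nu|=k\le K$ that have positive probability $\pi_\nu$. Write $\tau_\nu:=m_k$. The root $\varnothing$ has $\pi_\varnothing=1$ and $\tau_\varnothing=0$. Nodes with $|\nu|<K$ are \emph{internal}. For a child $\mu$ of $\nu$, put $p_\mu:=p(\tau_\nu,\tau_\mu)$, and let $B_\mu$ be the set of synapses whose next bin from $\tau_\nu$ is $\tau_\mu$.

Realize the arrivals for all $N$ using one infinite sequence of synapses. By the law of large numbers, almost every schedule has three properties:
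\begin{itemize}
\item the sets $B_\mu$ belonging to the children of any internal node partition the synapses;
\item $|B_\mu|/N\to p_\mu$ for every non-root node;
\item the total number of arrivals by time $t$ is at most $C_0N$, for some $C_0$ independent of $N$.
\end{itemize}
We condition on such a schedule until stated otherwise.

For internal $\nu$, let $\xi_\nu\sim\mathcal N(0,I/N)$ be independent. For each child $\mu$ of $\nu$, the \emph{piece} $g_\mu$ is $\xi_\nu$ with the coordinates outside $B_\mu$ set to zero. The pieces are independent. Define
\begin{equation}
v_\mu:=g_\mu/\sqrt{p_\mu},\qquad v_\varnothing:=0,\qquad x_\nu:=v_\nu-a\xi_\nu .
\end{equation}
For non-root nodes, $v_\mu^Tv_{\mu'}\approx\delta_{\mu\mu'}$.

\subsection{Representation of the task}

The next lemma is a branching version of the usual bidiagonal reduction of a Gaussian matrix \citep{dumitriu2002}. Let $a_N:=\sqrt{N/P}$.

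\begin{lemma}\label{lem:rep}
The pair $(X^TX,X^Ty)$ can be realized jointly with the pieces so that $X^Ty=a_N\xi_\varnothing$ and
\begin{equation}\label{eq:rep}
X^TX\approx\sum_{\nu\ \rm internal}x_\nu x_\nu^T+QHQ,\qquad Q:=I-\sum_{\nu\ \rm internal}v_\nu v_\nu^T .
\end{equation}
Here $H=Z^TZ$, where $Z$ has $P-O(1)$ rows, has independent $\mathcal N(0,1/P)$ entries, and is independent of the pieces.
\end{lemma}

\begin{proof}
For an orthogonal projection $\Pi$, let $\mathcal H_j(\Pi)$ denote a matrix distributed as $\Pi Z^TZ\Pi$, with $Z$ having $j$ rows. Let $e$ be a unit vector in the range of $\Pi$, and put $\Pi'=\Pi-ee^T$. The vector $Ze$ is independent of $Z\Pi'$. Rotating $\R^j$ so that $Ze$ lies along the first axis shows that
\begin{equation}\label{eq:step}
\mathcal H_j(\Pi)\overset{d}{=}xx^T+\mathcal H_{j-1}(\Pi'),\qquad x=\sigma e-a_N\Pi'\xi .
\end{equation}
Here $\sigma\ge0$, $P\sigma^2$ is chi-squared with $j$ degrees of freedom, $\xi\sim\mathcal N(0,I/N)$, and $\sigma$, $\xi$ and the remainder are independent.

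Similarly, rotating $y$ to the first axis gives $X^Ty=a_N\xi_\varnothing$ and $X^TX=a_N^2\xi_\varnothing\xi_\varnothing^T+\mathcal H_{P-1}(I)$. Now visit the other internal nodes, with parents before children. On reaching $\nu$, the vector $v_\nu$ is already determined. Conditionally on the past, apply Eq.~\ref{eq:step} to the current remainder with $e=\Pi v_\nu/\|\Pi v_\nu\|$, using $\xi_\nu$ as the fresh Gaussian vector.

At each step, $I-\Pi$ projects onto the span of the previously visited $v$'s. These vectors are asymptotically orthonormal, and the children of $\nu$ have not yet been visited. Hence $e\approx v_\nu$ and $\Pi'\xi_\nu\approx\xi_\nu$. Since $\sigma\approx1$, we get $x\approx x_\nu$. After the last step the remainder is $\Pi H\Pi$, with $\Pi\approx Q$.
\end{proof}

\paragraph{The optimum.} Put $f_k:=\sum_{|\nu|=k}\sqrt{\pi_\nu}\,v_\nu$. Then $f_0=0$, the vectors $f_1,\dots,f_K$ are asymptotically orthonormal, and $X^Ty\approx af_1$. Let $1\le k<K$. We have $Qf_k\approx0$. The product $x_\nu^Tf_k$ tends to $\sqrt{\pi_\nu}$ if $|\nu|=k$, to $-a\sqrt{\pi_\nu}$ if $|\nu|=k-1$, and to zero otherwise. Since $\sum_{|\nu|=j}\sqrt{\pi_\nu}\,x_\nu=f_j-af_{j+1}$ for $0\le j<K$, Lemma~\ref{lem:rep} gives
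\[
X^TXf_k\approx(1+a^2)f_k-af_{k-1}-af_{k+1}.
\]
Define
\[
c_\nu:=\theta^{|\nu|}\sqrt{\pi_\nu},\qquad
w^\star_K:=\sum_{k=1}^{K-1}\theta^kf_k=\sum_{\nu\ \rm internal}c_\nu v_\nu .
\]
By Eq.~\ref{eq:theta}, $(X^TX+qI)w^\star_K-X^Ty\approx a\theta^Kf_{K-1}-a\theta^{K-1}f_K$. Therefore
\begin{equation}\label{eq:trunc}
\limsup_{N\to\infty}\big(\E\|\ws-w^\star_K\|^2\big)^{1/2}\le2a\theta^{K-1}/q .
\end{equation}
Letting $K\to\infty$ shows that $\E\|\ws\|^2\to r/(1-r)$. The part of $w^\star_K$ whose relay is unfinished at time $t$ is
\begin{equation}\label{eq:late}
w_{\rm late}:=\sum_{\nu\ {\rm internal},\ \tau_\nu=\infty}c_\nu v_\nu,
\qquad
\E\|w_{\rm late}\|^2\to\sum_{k=1}^{K-1}r^k\,\Prob(m_k=\infty).
\end{equation}
By Eq.~\ref{eq:bins}, the last sum divided by $r/(1-r)$ tends to $\mathcal E(t)$ as $K\to\infty$ and $M\to\infty$.

\subsection{A local rule attaining the curve}

Use the strict convention and any $K\ge M+2$, so that every node with finite $\tau_\nu$ is internal, as are its children. For each bin $m$, define positive numbers by the backward recursion
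\[
\psi_m(l):=1+a\theta\sum_{l<l'<m}p(l,l')\,\psi_m(l'),\qquad l=m-1,\dots,0 .
\]
Start from $z^{(0)}=0$. During bin $m$, hold the weights at
\[
w^{(m)}:=\sum_{l=1}^{m-1}\frac{\psi_m(l)}{\psi_m(0)}\big(z^{(l)}-z^{(l-1)}\big).
\]
A synapse that receives the signal $h_i$ during this bin sets
\[
z^{(m)}_i:=\frac\theta a\Big(z^{(m-1)}_i-\psi_m(0)\,h_i\Big).
\]
Every other synapse keeps its previous value. The output is $z^{(M)}$. This rule is linear and local, and does not depend on $K$ or $N$.

Take $\epsilon=0$ first. We claim that
\begin{equation}\label{eq:claim}
z^{(m)}\approx\sum_{\tau_\mu\le m}c_\mu v_\mu .
\end{equation}
If this holds before bin $m$, then $\psi_m(0)w^{(m)}\approx\sum_{\tau_\mu<m}\psi_m(\tau_\mu)c_\mu v_\mu$, so $Qw^{(m)}\approx0$. A child $\mu$ of $\nu$ has $c_\mu=\theta\sqrt{p_\mu}\,c_\nu$. The recursion for $\psi_m$ therefore gives
\[
\psi_m(0)\,x_\nu^Tw^{(m)}\approx
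\begin{cases}
1-\psi_m(0)&\nu=\varnothing,\\
c_\nu&1\le\tau_\nu<m,\\
0&\tau_\nu\ge m .
\end{cases}
\]
Since $-X^Ty\approx x_\varnothing$, the gradient $h=X^TXw^{(m)}-X^Ty$ satisfies
\[
\psi_m(0)\,h\approx\sum_{\tau_\nu<m}c_\nu x_\nu\approx z^{(m-1)}-a\sum_{\tau_\nu<m}c_\nu\xi_\nu .
\]
Restricted to the synapses with an arrival in bin $m$, we thus have $z^{(m)}\approx\theta\sum_{\tau_\nu<m}c_\nu\xi_\nu$. This agrees with Eq.~\ref{eq:claim}, because $c_\mu v_\mu=\theta c_\nu g_\mu$ and because the next bin of such a synapse, from any $\tau_\nu<m$, is at most $m$. On the remaining synapses, all pieces with $\tau_\mu=m$ vanish. This proves the claim.

Hence $w^\star_K-z^{(M)}\approx w_{\rm late}$. For general $\epsilon$, the output is a polynomial in $\epsilon$ whose coefficients have second moments bounded uniformly in $N$ and in the schedule. We may therefore average over schedules by dominated convergence, and a small $\epsilon$ changes the error by $O(\epsilon)$. Theorem~\ref{thm:curve}(b) follows from Eqs.~\ref{eq:trunc} and \ref{eq:late} by letting $K\to\infty$, then choosing $M$ large and $\epsilon$ small. \qed

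\section{Proof of the lower bound for arbitrary rules}
\label{app:lower}

Here we prove Theorem~\ref{thm:curve}(a). Use the generous convention, and fix $\epsilon>0$, $M$, $K$ and a schedule as in Appendix~\ref{app:task}. Also fix the random seed of each rule, which makes it deterministic. We take $W$ independent of all the variables in Lemma~\ref{lem:rep}.

We help the learner by giving it $H$ at the outset, and by \emph{releasing} each piece $g_\mu$ at the start of bin $\tau_\mu$. Pieces with $\tau_\mu=\infty$ are never released. We will show that the learner's information about unreleased pieces is always $o(N)$.

\subsection{Setup}

We work in the space of symmetric matrices with the Frobenius inner product and norm. Write $u\odot v:=(uv^T+vu^T)/2$, and let $\proj_{\cU}$ be the orthogonal projection onto a subspace $\cU$.

Suppose the $\ell$-th arrival occurs at synapse $i_\ell$, when the weight vector is $w^\ell$. The number $(X^Ty)_{i_\ell}$ can be read from a released piece. The signal is therefore equivalent to
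\[
\langle A_\ell,\ X^TX+\epsilon W\rangle,\qquad A_\ell:=e_{i_\ell}\odot w^\ell .
\]

Expand Eq.~\ref{eq:rep}, using $v_\nu^THv_{\nu'}\approx\delta_{\nu\nu'}$ for non-root nodes. Up to an error $\approx0$, the matrix $X^TX-H$ is a fixed finite linear combination of terms
\[
g_\mu\odot g_\mu,\qquad g_\mu\odot Hg_\mu,\qquad g_\mu\odot g_\nu\quad(\nu\text{ the parent or a sibling of }\mu).
\]
During bin $m$, call a term \emph{hidden} if none of its pieces has been released, and \emph{mixed} if it has one released and one unreleased piece. A child is never released before its parent. A mixed term can thus be written $g_\mu\odot g_\nu$ with $\tau_\nu\le m<\tau_\mu$, where $\nu$ is the parent or a sibling of $\mu$. By the definition of $B_\mu$,
\begin{equation}\label{eq:silent}
\text{no synapse in $B_\mu$ has an arrival in bins $\tau_\nu,\dots,m$.}
\end{equation}
Let $\Delta$ be the sum of the hidden and mixed terms, with their coefficients. Then $X^TX\approx F+\Delta$, where $F$ is known to the learner throughout the bin.

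\paragraph{Checkpoints.} Let $\delta>0$ be a small constant, chosen below. Split each bin into $\lceil2C_0/\delta\rceil$ consecutive \emph{rounds}, each with at most $\delta N$ arrivals. This is possible for large $N$, with some rounds possibly empty. A \emph{checkpoint} is a moment just before or after a round or a release. Their number does not depend on $N$.

At a checkpoint, let $\cF$ consist of $H$, the released pieces, and the signals so far. Let $g$ be the concatenation of the unreleased pieces, each restricted to its support, and define the normalized mutual information
\[
\cI:=\frac1N\operatorname{MI}(g;\cF).
\]
We use the inequality of \citet{talagrand1996}: any law $\lambda$ on a Euclidean space can be coupled with $\mathcal N(0,I/N)$ with mean squared distance at most $(2/N)\operatorname{KL}(\lambda\,\|\,\mathcal N(0,I/N))$. Applied to the conditional law of $g$ given $\cF$, it yields a \emph{decoupled copy} $g'$ satisfying
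\begin{equation}\label{eq:T2}
g'\overset d=g,\qquad g'\text{ is independent of }\cF,\qquad \E\|g-g'\|^2\le2\cI .
\end{equation}
Let $\Delta'$ be $\Delta$ with $g$ replaced by $g'$.

\subsection{Arrivals do not see a decoupled copy}

Call a subspace \emph{admissible} at a checkpoint if it is spanned by matrices $e_{i_\ell}\odot\tilde w^\ell$, one for each arrival so far, where $\tilde w^\ell$ is $w^\ell$ with a deterministic set of coordinates set to zero. This set may depend on $\ell$. An admissible subspace is $\cF$-measurable and has dimension at most $C_0N$.

\begin{lemma}\label{lem:copy}
Consider a checkpoint in bin $m$, after that bin's release. Suppose that $\cI\to0$ just before each release so far. Then $\E\|\proj_\cU\Delta'\|^2\to0$ for every admissible $\cU$.
\end{lemma}

\begin{proof}
It suffices to treat each term separately.

\emph{Hidden terms.} These have the form $g'_\mu\odot Lg'_\nu$, with $L\in\{I,H\}$ and possibly $\mu=\nu$. Given $\cF$, the mean of this matrix has squared norm at most $\|L\|_{\rm op}^2/N$. Its inner product with a unit matrix $U$ is $g_\mu'^TULg'_\nu$, which has variance at most $2\|L\|_{\rm op}^2/N^2$. Summing over an orthonormal basis of $\cU$, the expected squared norm of the projection is at most $(1+2C_0)\E\|L\|_{\rm op}^2/N$.

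\emph{Mixed terms.} These have the form $g'_\mu\odot g_\nu$. Write $B:=B_\mu$. Since $g'_\mu$ is independent of $(\cU,g_\nu)$,
\[
\E\|\proj_\cU(g'_\mu\odot g_\nu)\|^2=\frac{\Sigma}{N},\qquad
\Sigma:=\E\sum_{j\in B}\|\proj_\cU(e_j\odot g_\nu)\|^2 .
\]
The difficulty is that $\cU$ depends on $g_\nu$, and that the learner may arrange exact cancellations between early and late signals. We handle this by comparing several possible continuations of the same past.

Let $\cF_0$ be the learner's information just before $g_\nu$ is released. Write $\cU=\cU_0+\cU_1$, where the generators of $\cU_0$ come from arrivals before that release and those of $\cU_1$ from later arrivals. Then $\cU_0$ is $\cF_0$-measurable. By Eq.~\ref{eq:silent}, every generator of $\cU_1$ has $i_\ell\notin B$.

Fix an integer $k$, and take copies $(g^{(c)},\cU_1^{(c)})$ of $(g_\nu,\cU_1)$, for $c=1,\dots,k$, that are conditionally independent given $\cF_0$. Let $\Gamma$ be the $N\times k$ matrix with columns $g^{(c)}$. Apply Eq.~\ref{eq:T2} at $\cF_0$ separately in each copy. Since $\cI\to0$ there, the columns of $\Gamma$ are within $o(1)$ in mean square of $k$ independent vectors distributed as $g_\nu$. Hence
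\begin{equation}\label{eq:gram}
\E\|\Gamma\|_{\rm op}^2\le1+o(1).
\end{equation}

For $i\notin B$, let $Y_i\subset\R^B$ be spanned by the restrictions to $B$ of all vectors $\tilde w^\ell$ with $i_\ell=i$ that occur in generators of the $\cU_1^{(c)}$. If synapse $i$ has $n_i$ arrivals by time $t$, then $\dim Y_i\le kn_i$. Let $\mathcal Y$ be the sum of the spaces $e_i\odot Y_i$, for $i\notin B$, and the space of all symmetric matrices supported on $B^c\times B^c$. These summands are mutually orthogonal, and $\mathcal Y$ contains every $\cU_1^{(c)}$. Consequently there is a single subspace $\cU_0'\perp\mathcal Y$ such that
\[
\cU_0+\cU_1^{(c)}\subset\mathcal Y\oplus\cU_0'\quad\text{for all }c,\qquad \dim\cU_0'\le C_0N .
\]

We bound the two projections in turn. For $j\in B$, the matrix $e_j\odot g^{(c)}$ vanishes on $B^c\times B^c$. For a unit vector $u\in Y_i$, its inner product with the unit matrix $\sqrt2\,e_i\odot u$ is $g^{(c)}_iu_j/\sqrt2$. Thus
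\[
\sum_{j\in B}\|\proj_{\mathcal Y}(e_j\odot g^{(c)})\|^2
=\frac12\sum_{i\notin B}\big(g_i^{(c)}\big)^2\dim Y_i
\le\frac k2\sum_in_i\big(g^{(c)}_i\big)^2 .
\]
The $n_i$ are deterministic, so this has expectation at most $kC_0/2$. Next, for every unit matrix $U\in\cU_0'$,
\[
\sum_c\sum_{j\in B}\langle U,e_j\odot g^{(c)}\rangle^2\le\|U\Gamma\|^2\le\|\Gamma\|_{\rm op}^2 .
\]
Sum this over an orthonormal basis of $\cU_0'$, use Eq.~\ref{eq:gram}, and add the contributions from $\mathcal Y$. The result is
\[
k\Sigma\le k^2C_0/2+C_0N(1+o(1)).
\]
So $\limsup_N\Sigma/N\le C_0/k$, and $k$ was arbitrary.
\end{proof}

\subsection{Unreleased pieces stay unknown}

\begin{lemma}\label{lem:info}
If $\delta$ is small enough, depending only on $\epsilon$, $a$ and the tree, then $\cI\to0$ at every checkpoint.
\end{lemma}

\begin{proof}
We use induction over the checkpoints. Initially $\cI=0$. A release cannot increase $\cI$: if $g=(g^1,g^2)$ and $g^1$ is released, independence of the pieces gives
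\[
\operatorname{MI}(g^2;\cF,g^1)=\operatorname{MI}(g^2;\cF\mid g^1)\le\operatorname{MI}(g;\cF).
\]
It remains to treat one round. We use subscripts $-$ and $+$ for its start and end.

\emph{Step 1: information gained in the round.} Let $\cV_\pm$ be the span of the matrices $A_\ell$ so far, and let $\mathcal D$ be the orthogonal complement of $\cV_-$ in $\cV_+$. Then $\dim\mathcal D\le\delta N$. Orthonormalize all the $A_\ell$ in order of arrival to obtain $\tilde A_\ell$. If $A_\ell$ lies in the span of its predecessors, it carries no information and we put $\tilde A_\ell=0$. The signals are equivalent to the numbers $\langle\tilde A_\ell,X^TX+\epsilon W\rangle$.

The matrix $W$ is an isotropic Gaussian in the space of symmetric matrices. Given the earlier signals and all the variables of Lemma~\ref{lem:rep}, the next such number is therefore Gaussian with mean $\langle\tilde A_\ell,X^TX\rangle$ and variance $2\epsilon^2/N$, provided $\tilde A_\ell\ne0$. Its conditional mutual information with $g$, given the learner's past, is at most its expected KL divergence from any reference law determined by that past. Choose the reference $\mathcal N(\langle\tilde A_\ell,F\rangle,2\epsilon^2/N)$. By the chain rule,
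\begin{equation}\label{eq:chain}
\cI_+\le\cI_-+\frac1{4\epsilon^2}\E\|\proj_{\mathcal D}(X^TX-F)\|^2
\le\frac1{2\epsilon^2}\E\|\proj_{\mathcal D}\Delta\|^2+o(1).
\end{equation}
In particular, $\cI_+$ is finite.

\emph{Step 2: restriction to the synapses active in the round.} Let $\Lambda$ be the set of synapses with an arrival in this round. It is deterministic, and $|\Lambda|\le\delta N$. Write $v_\Lambda$ for a vector $v$ with its other coordinates set to zero. Let $\mathsf M$ be the orthogonal projection on matrices that keeps the entries whose row or column is in $\Lambda$, and put $\mathsf M^\perp:=1-\mathsf M$. Define
\[
\cU_-:=\mathsf M^\perp\cV_-,\qquad \cU_+:=\mathsf M\cV_+,\qquad \cZ:=\mathsf M\mathcal D\subset\cU_+ .
\]
The space $\cU_-$ is admissible at the start of the round, $\cU_+$ is admissible at its end, and $\dim\cZ\le\delta N$. The map $\mathsf M^\perp$ annihilates every $A_\ell$ of this round, so $\mathsf M^\perp\mathcal D\subset\cU_-$. Splitting a unit matrix $U\in\mathcal D$ as $\mathsf M^\perp U+\mathsf MU$ now gives
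\begin{equation}\label{eq:split}
\|\proj_{\mathcal D}\Delta\|\le\|\proj_{\cU_-}\Delta\|+\|\proj_\cZ\Delta\| .
\end{equation}
For the first term, take the decoupled copy at the start of the round. Since $\cI_-\to0$, we have $\Delta\approx\Delta'$. Lemma~\ref{lem:copy} then gives $\E\|\proj_{\cU_-}\Delta\|^2\to0$.

\emph{Step 3: a contraction.} For the second term, let $g'$ and $\Delta'$ now refer to the decoupled copy at the \emph{end} of the round. The hypothesis of Lemma~\ref{lem:copy} involves only earlier checkpoints. Applying it to $\cU_+$ gives $\E\|\proj_\cZ\Delta'\|^2\to0$. We claim that, with probability tending to one,
\begin{equation}\label{eq:contract}
\|\proj_\cZ(\Delta-\Delta')\|\le C\sqrt\delta\,\|g-g'\| ,
\end{equation}
where $C$ denotes constants that depend only on $a$ and the tree.

We may assume $\|H\|_{\rm op}\le C$. Each factor $v$ in a term of $\Delta$ or $\Delta'$ is $L$ times a piece or its copy, with $L\in\{I,H\}$. Given $H$, it is centered Gaussian with covariance at most $\|L\|_{\rm op}^2I/N$. So with probability tending to one,
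\begin{equation}\label{eq:rows}
\|v_\Lambda\|\le C\sqrt\delta\quad\text{for every factor }v .
\end{equation}
If $v'$ is a factor built from $g'$, it keeps this Gaussian law given $\cF_+$, which determines $\cZ$. For a fixed unit matrix $U$, Gaussian concentration gives
\[
\Prob\Big(\|Uv'\|>\|L\|_{\rm op}\big(N^{-1/2}+2\sqrt\delta\big)\ \Big|\ \cF_+\Big)\le e^{-2\delta N}.
\]
The unit sphere of $\cZ$ has a $1/2$-net with at most $5^{\delta N}$ points, and $5<e^2$. Hence, with probability tending to one, $\|Uv'\|\le C\sqrt\delta$ for all unit $U\in\cZ$. Since $\langle U,f\odot v'\rangle=f^TUv'$, this implies
\begin{equation}\label{eq:net}
\|\proj_\cZ(f\odot v')\|\le C\sqrt\delta\,\|f\|\quad\text{for all }f\in\R^N .
\end{equation}

A hidden term $u\odot v$ contributes to $\Delta-\Delta'$ the matrix
\[
f\odot v'+u'\odot h+f\odot h,\qquad f:=u-u',\quad h:=v-v',
\]
and $\|f\|,\|h\|\le C\|g-g'\|$. Eq.~\ref{eq:net} bounds the projections of the first two summands. For the third, $\proj_\cZ=\proj_\cZ\mathsf M$ and
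\[
\|\mathsf M(f\odot h)\|\le\|f_\Lambda\|\|h\|+\|f\|\|h_\Lambda\|\le C\sqrt\delta\,\|g-g'\|
\]
by Eq.~\ref{eq:rows}. A mixed term contributes $(g_\mu-g'_\mu)\odot g_\nu$. By Eq.~\ref{eq:silent}, $B_\mu$ is disjoint from $\Lambda$. So $\mathsf M$ maps this matrix to $(g_\mu-g'_\mu)\odot(g_\nu)_\Lambda$, and Eq.~\ref{eq:rows} applies again. This proves Eq.~\ref{eq:contract}.

The fourth moments of $\|\Delta\|$ and $\|\Delta'\|$ are bounded, so the exceptional event contributes $o(1)$ in mean square. Combining Eqs.~\ref{eq:T2}, \ref{eq:chain}, \ref{eq:split} and \ref{eq:contract},
\[
\cI_+\le\frac{C\delta}{\epsilon^2}\,\cI_++o(1).
\]
With $\delta\le\epsilon^2/(2C)$, it follows that $\cI_+\to0$.
\end{proof}

\subsection{From information to error}

At the final checkpoint, both $\hat w(t)$ and $w^\star_K-w_{\rm late}$ are $\cF$-measurable. By Lemma~\ref{lem:info} and Eq.~\ref{eq:T2}, $w_{\rm late}$ is within $o(1)$ in mean square of a centered vector that has the same law and is independent of $\cF$. Eqs.~\ref{eq:trunc} and \ref{eq:late} therefore give
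\[
\liminf_{N\to\infty}\big(\E\|\hat w(t)-\ws\|^2\big)^{1/2}
\ge\Big(\sum_{k=1}^{K-1}r^k\,\Prob(m_k=\infty)\Big)^{1/2}-\frac{2a\theta^{K-1}}q .
\]
This holds for almost every schedule and every choice of seeds. By Fatou's lemma, it also holds after averaging over them. Let $K\to\infty$ and $M\to\infty$, square, and divide by $\lim_N\E\|\ws\|^2=r/(1-r)$. This proves Theorem~\ref{thm:curve}(a). \qed

\section{Derivation of the critical rates}
\label{app:rest}

\paragraph{Proof of Theorem~\ref{thm:main}.} The upper bound is Theorem~\ref{thm:synapse} with $\chi=1$ and $\alpha=\alpha_c$. The lower bound at $t=0$ follows by comparing the teachers $\pm w^0$. For $t>0$, fix $\epsilon>0$ and put
\[
s':=\frac s{1+7\epsilon},\qquad q:=\frac\gamma{s'},\qquad a^2:=1+q .
\]
Consider the task of Sec.~\ref{sec:curve} with $s'$ in place of $s$. Then $\theta=\sqrt{1+q}-\sqrt q$ and $1-r=2/(1+\sqrt{1+s'/\gamma})$. The relay count is Poisson with mean $\rho t$, so $\mathcal E(t)=e^{-(1-r)\rho t}$. Define
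\[
J_\epsilon(w):=\frac{s'}2\Big(\|Xw-y\|^2+\epsilon\,w^T(W+3I)w\Big).
\]
Its exact partial derivative is the signal of Eq.~\ref{eq:signal} plus the known quantity $3s'\epsilon w_i$.

Let $\mathcal G$ be the event that $\|W\|_{\rm op}<3$ and that every column of $X$ has squared norm at most $1+\epsilon$. Then $\Prob(\mathcal G)\to1$. On $\mathcal G$, the Hessian of $J_\epsilon$ is positive definite with diagonal entries at most $s'(1+7\epsilon)=s$. So $J_\epsilon\in\mathcal Q_N(s)$, up to an additive constant. By the resolvent identity, its regularized minimizer $w^\star_\epsilon$ satisfies
\[
\|w^\star_\epsilon-\ws\|\le\lambda\|\ws\|\quad\text{on }\mathcal G,\qquad \lambda:=6\epsilon/q .
\]

Let $R'>R(t)$. For each $N$, take a rule whose worst-case relative error on $\mathcal Q_N(s)$ is at most $R'$. Run it on $J_\epsilon$, and project its output onto the ball of radius $1/(2\sqrt q)$ about the origin, which contains $\ws$. This defines a rule for the task of Theorem~\ref{thm:curve}. Its error is bounded outside $\mathcal G$, so its root-mean-square error is at most
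\[
\big(\sqrt{R'}(1+\lambda)+\lambda\big)\big(\E\|\ws\|^2\big)^{1/2}+o(1).
\]
Theorem~\ref{thm:curve}(a) now gives
\[
\sqrt{R'}(1+\lambda)+\lambda\ \ge\ \exp\!\bigg(-\frac{\rho t}{1+\sqrt{1+s'/\gamma}}\bigg).
\]
Letting $\epsilon\to0$ and $R'\downarrow R(t)$ yields $R(t)\ge e^{-2\alpha_ct}$. \qed

\paragraph{Proof of Corollary~\ref{cor:lotka}.} By stationarity and the independence of the copies, the increments $T_k-T_{k-1}$ are independent and distributed as $T_1$. For $\beta>0$, Eq.~\ref{eq:curve} gives
\[
\int_0^\infty\beta e^{\beta t}\mathcal E(t)\,dt=(1-r)\sum_{k\ge1}r^{k-1}\Big[\big(\E e^{\beta T_1}\big)^k-1\Big],
\]
which is finite exactly when $r\,\E e^{\beta T_1}<1$. Since $\mathcal E$ is nonincreasing, finiteness implies $\mathcal E(t)=O(e^{-\beta t})$, and hence $\beta\le\beta_*$. Conversely, $\beta<\beta_*$ implies finiteness. This proves the first formula. For the renewal process, $\E T_1=(1+\mathrm{CV}^2)/(2\rho)$ and $\E e^{\beta T_1}=1+\beta\,\E T_1+O(\beta^2)$ near zero. Hence $\beta_*\sim(1-r)/\E T_1$ as $r\to1$. \qed

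\paragraph{Proof of Corollary~\ref{cor:groups}.} The block of $S$ belonging to a group has operator norm at most its trace, which is at most $Gs$. The jump estimate of Appendix~\ref{app:synapse}, summed over the group, therefore holds for a simultaneous update with $s_i=Gs$. This gives the upper bound.

For the lower bound, take any $J_0\in\mathcal Q_N(Gs)$. On $N$ groups, define $J(w):=J_0(\bar w)$, where $\bar w_i$ is $G^{-1/2}$ times the sum of the weights in group $i$. Then $J\in\mathcal Q_{NG}(s)$. An arrival at group $i$ delivers $G$ copies of the single number $G^{-1/2}\partial_iJ_0(\bar w)$. The map $w\mapsto\bar w$ does not increase distances, and it sends the regularized minimizer of $J$ to that of $J_0$ while preserving its norm. Any rule for grouped arrivals thus gives a rule for $\mathcal Q_N(Gs)$ with no larger relative error, and Theorem~\ref{thm:main} applies. \qed

\end{document}
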